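# Bayesian Constraint Inference in Time Exponential Only in Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior distribution over constraints tells an agent which states are likely to be unsafe. The known guarantee for sampling it, however, needs rewards so small that the posterior stays within a constant factor of the prior. We relate the cost of this problem to the treewidth $w$ of the environment. We consider tabular environments with a constant number of actions, Boltzmann demonstrators, and priors that are independent across states. Let $B$ bound the numbers of states, demonstrations and parameter values, the effective horizon, the reward scale and the inverse accuracy.

We prove that *(1)* a hierarchical algorithm samples the posterior, and computes its marginals to relative error, in time $B^{O(w)}$ for arbitrary demonstrations; *(2)* the sampler extends to Bayesian inverse reinforcement learning with a continuous uniform prior; and *(3)* on every graph of large treewidth $w$, sampling for all dynamics on that graph is at least as hard, under non-uniform reductions, as 3-SAT with $w/\mathrm{polylog}\,w$ clauses. The exponent is therefore nearly optimal on every graph if 3-SAT needs circuits of size $2^{n^{1-o(1)}}$. Under a corresponding cryptographic assumption, this remains true when the constraints and demonstrations are drawn from the model itself.

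## 1 Introduction

In many tasks the goal is easy to specify but the unsafe states are not. *Bayesian Inverse Constraint Reinforcement Learning* (BICRL), due to Papadimitriou et al. (2022), infers a posterior over those states from demonstrations. Active learning and risk-averse planning are only as reliable as the samples they receive, so it matters when this posterior can be computed.

Papadimitriou et al. offer two answers. The first is a rapid mixing bound for Markov Chain Monte Carlo (MCMC), building on the analysis of Bayesian Inverse Reinforcement Learning (IRL) by Ramachandran & Amir (2007). It assumes rewards of size $R_{\max}=O(1/N)$ on $N$ states. Its proof treats the inverse temperature $\beta$ and the discount $\gamma$ as constants and counts $m\le N$ demonstrated actions. The log-likelihood then varies by only $O(m\beta R_{\max}/(1-\gamma))=O(1)$ over all hypotheses. Rescaling the rewards does not remove this restriction, because it changes the likelihood.

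The second answer is Hierarchical BICRL, which treats sub-domains, such as the rooms of a house, independently. As its authors note, this requires demonstrations of sub-tasks. In a global task, an action in one room is evidence about hazards in every other room.

In this work we show how sub-domains can be composed correctly from global demonstrations. It suffices for them to share $O(\log B)$ bits of description for each boundary state. With a constant number of actions and polynomially bounded parameters, this gives polynomial time on every environment of bounded treewidth, and time $2^{O(\sqrt N\log N)}$ on every planar grid world. To our knowledge, no earlier guarantee at general reward scale and discount improves on enumerating the $2^N$ constraint sets in these environments.

The obstacle is that $Q^*(s,\cdot)$ depends on all reachable states, so the posterior is not a graphical model on the state graph. Adding discretized values as unknowns makes the Bellman equation local. However, the discretized equation has many solutions, and their number depends on the constraints, so summing over them biases the posterior. Our main tool is a short, locally checkable certificate that selects exactly one solution.

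We then give a reduction in the other direction. Under the hardness assumptions of Section 4, no graph allows a substantially smaller exponent for all the dynamics it supports.

## 2 Related Work

**Constraint Inference and Bayesian IRL:** Scobee & Sastry (2020) estimate constraints by maximum likelihood, and BICRL replaces that estimate with a posterior. Treating values as unknowns is an idea used by Chan & van der Schaar (2021) and Bajgar et al. (2024; 2026). Their MCMC and variational methods do not come with a bound on the time needed to reach a given accuracy.

**Decomposition of Environments:** Passing boundary values between regions is classical in planning (Dean & Lin, 1995). Small treewidth speeds up the analysis of a single known Markov Decision Process (MDP) (Chatterjee & Łącki, 2013; Asadi et al., 2020), whereas a posterior is a sum over exponentially many MDPs. Closer to our problem, Amarilli et al. (2026) compute path length probabilities in probabilistic graphs of bounded treewidth. Our tables follow the junction tree method (Lauritzen & Spiegelhalter, 1988). Our certificate adapts the level numberings that identify least models of logic programs (Janhunen, 2004). The additional observation is that, for a Bellman operator, only the last unit of each value needs a level.

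**Hardness of Inference:** Chandrasekaran et al. (2008) and Marx (2010) give conditional treewidth lower bounds for graphical models and constraint satisfaction. Their reductions can choose the local factors. Here the prior is uniform and the factors must arise from a demonstrator's choices. Gupta et al. (2024) use the principle that a posterior sampler inverts one-way functions. We combine it with the additive masking of linear computations used by Applebaum et al. (2010).

## 3 Hierarchical Constraint Inference

### 3.1 Preliminaries

An MDP has a set $S$ of $N$ states, an action set $A$ of constant size, a discount $\gamma\in(0,1)$ and known transition probabilities $P(u|s,a)$. These sum to at most one, and the missing probability ends the episode.

Let $G$ be an undirected graph on $S$, and let $\Gamma(s)$ consist of $s$ and its neighbors. The MDP *lives on* $G$ if $P(u|s,a)>0$ only for $u\in\Gamma(s)$.

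A tree decomposition of $G$ is a tree of subsets of $S$, called bags. Every edge lies in some bag, and the bags containing any given state form a nonempty subtree. The treewidth $w$ is the smallest achievable maximum bag size, minus one. We assume $w\ge1$.

### 3.2 Problem Statement

In BICRL the unknowns are a constraint vector $C\in\{0,1\}^S$ and a penalty $r_p$. The penalty replaces the nominal reward $R(s,a)$ when the agent enters a constrained state, so the expected reward is

$$R(s,a)+(r_p-R(s,a))\sum_uP(u|s,a)\,C[u].$$

More generally, we allow a global parameter $g$ and a parameter $\theta_u$ for each state, with reward and prior

$$r(s,a)=\sum_{u\in\Gamma(s)}\rho_{s,a,u}(g,\theta_u),\qquad p(g)\prod_up_u(\theta_u|g).\tag{1}$$

BICRL has $g=r_p$ and $\theta_u=C[u]$. In tabular Bayesian IRL, $\theta_u$ is the reward at $u$. The parameters range over finite sets unless stated otherwise.

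The demonstrations $\mathcal D$ are any $m$ state-action pairs, whether or not they form trajectories. The posterior $\mu$ is proportional to the prior times the Boltzmann likelihood

$$\mathcal L(g,\theta)=\prod_{(s,a)\in\mathcal D}\frac{e^{\beta Q^*(s,a)}}{\sum_be^{\beta Q^*(s,b)}}.\tag{2}$$

Given an accuracy $\epsilon\in(0,1)$, let $B\ge2$ be an integer that bounds $N$, $|A|$, $m$, $1/(1-\gamma)$, $\beta\max|\rho|$, $1/\epsilon$ and the number of values of each parameter. Inputs are rational. Running times omit a factor polynomial in the input length.

### 3.3 Certified Hierarchical Inference Algorithm

Fix $(g,\theta)$, and set $\Lambda=48B^4$ and $\Lambda'=2\Lambda B^3$. For $v\in\mathbb Z^S$, define the rounded Bellman operator $F$ by

$$\hat Q_v(s,a)=\sum_{u\in\Gamma(s)}\Big(\lfloor\Lambda\beta\rho_{s,a,u}\rfloor+\frac{\lfloor\Lambda'\gamma P(u|s,a)\rfloor}{\Lambda'}\,v(u)\Big),\qquad F(v)(s)=\big\lfloor\max_a\hat Q_v(s,a)\big\rfloor.\tag{3}$$

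Fixed points of $F$ need not be unique. Already the map $v\mapsto\lfloor\gamma v\rfloor$ fixes every integer in $(-1/(1-\gamma),0]$, however fine the scale.

We select the least fixed point. It is the only one that is recovered when we lower all values by one unit and iterate $F$. To check this locally, we record the time $\tau(s)\in\{1,\dots,N\}$ at which each state recovers. Write

$$v^t(u)=v(u)-\mathbb I[\tau(u)>t].$$

We call $(v,\tau)$ a *certificate* if every state $s$ passes three tests:

$$F(v)(s)=v(s),\qquad F(v^{\tau(s)-1})(s)=v(s),\qquad F(v^{\tau(s)-2})(s)<v(s)\ \text{ if }\tau(s)\ge2.\tag{4}$$

Appendix A shows that each $(g,\theta)$ has exactly one certificate, and that $\|v\|_\infty\le2\Lambda'$.

Give each state a *label* $\ell_s=(\theta_s,v(s),\tau(s))$ with $|v(s)|\le2\Lambda'$. Let $\sigma_s$ be the vector of the $3|A|$ values of $\hat Q$ that appear in (4). By (3),

$$\sigma_s=\sum_{u\in\Gamma(s)}h_{s,u}(\ell_s,\ell_u),$$

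where $h_{s,u}$ collects the summands belonging to $u$. Define the weight

$$\psi_s(\ell_s,\sigma_s)=p_s(\theta_s|g)\cdot\mathbb I[s\text{ passes (4)}]\cdot\hat{\mathcal L}_s.\tag{5}$$

Here $\hat{\mathcal L}_s$ is the product of the factors of (2) at $s$, with $\hat Q_v/\Lambda$ in place of $\beta Q^*$. It is rounded to a dyadic rational within a factor $e^{\pm\epsilon/(8N)}$.

A *link* is an ordered pair $(s,u)$ with $u\in\Gamma(s)$, and a *sub-domain* is a set $E$ of links. A state is in the interior $E^\circ$ if $E$ contains all links involving it. It is in the boundary $\partial E$ if $E$ contains some but not all of them. Let $\sigma^E_s=\sum_{(s,u)\in E}h_{s,u}$. The table of $E$ is indexed by the labels and partial sums on its boundary:

$$Z_E(\ell_{\partial E},\sigma_{\partial E})=\sum_{\ell_{E^\circ}}\ \prod_{s\in E^\circ}\psi_s(\ell_s,\sigma^E_s)\prod_{s\in\partial E}\mathbb I[\sigma^E_s=\sigma_s].\tag{6}$$

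---

**Algorithm 1** Certified Hierarchical BICRL

1. Build a binary hierarchy of sub-domains with boundaries of size $O(w)$. The leaves are single links and the root contains all links.
2. For each value of $g$, compute the leaf tables from (6).
3. For each value of $g$ and each node $E=E_1\cup E_2$, from the bottom up, consider all pairs of entries of $Z_{E_1}$ and $Z_{E_2}$ that agree on shared labels. For each pair:
   - Add the partial sums, counting absent ones as zero.
   - Multiply the two entries and the weights $\psi_s$ of the states that become interior.
   - Add this product to the matching entry of $Z_E$.
4. Draw $g$ with probability proportional to $p(g)Z_{\rm root}$.
5. From the top down, choose a term of each selected entry in proportion to its contribution.
6. **Return** $g$ and the parameters $\theta$ in the selected labels.

---

### 3.4 Theoretical Properties

**Theorem 1.** *Consider model (1)–(2), with a constant number of actions, on a graph of treewidth $w$. For every set of demonstrations, Algorithm 1 runs in expected time $B^{O(w)}$, and its output distribution $\tilde\mu$ satisfies*

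$$e^{-\epsilon}\mu(g,\theta)\le\tilde\mu(g,\theta)\le e^{\epsilon}\mu(g,\theta)\qquad\text{for all }(g,\theta).$$

*In deterministic time $B^{O(w)}$ one can also compute:*

1. *within a factor $e^{\pm\epsilon}$, the posterior probability of any event that restricts each parameter to a given set;*
2. *a parameter whose posterior probability is at least $e^{-\epsilon}$ times the maximum.*

For example, the first item gives the probability that a state is unsafe, or that a whole route is safe, to relative error however small that probability is.

Corridors of fixed width have bounded treewidth. So do tree-shaped floor plans in which each room has bounded treewidth and a bounded number of doorway states, whatever the number of rooms. A four-neighbor grid world with arbitrary walls and slip probabilities is planar, so it has $w=O(\sqrt N)$.

Appendix A proves the theorem. It also treats continuous uniform priors and maximum causal entropy demonstrators, and gives a Markov chain on the exact posterior that reaches error $\delta$ in $\lceil\log_2(1/\delta)\rceil$ calls to Algorithm 1.

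## 4 Limits of Constraint Inference

We now ask whether some graphs allow much faster inference than their treewidth suggests. For a constant $c$, a *standard instance* on $G$ has:

- two actions, $R=0$, $\beta=1$ and a known penalty $r_p=-1$;
- the uniform prior on $C$;
- $m\le N^c$ and $1/(1-\gamma)\le N^c$, with all numbers written in at most $c\log N$ bits.

A *sampler for $G$* is a randomized Boolean circuit that takes a standard instance on $G$ and outputs a constraint vector. Its size includes its $N$ outputs. It is *worst-case accurate* if its output is always within total variation $1/4$ of the posterior.

It is *average-case accurate* if, for every standard MDP and sample size, this distance is at most $1/4$ in expectation over well-specified data. This means that $C$ is drawn from the prior, and equally many independent Boltzmann actions are recorded at each state.

A *wiring* is a directed acyclic graph with in-degrees and out-degrees at most two and some nodes marked as outputs. Its sources are inputs and its other nodes are gates. Given a coefficient in $\mathbb Z_q$ on each edge, each gate computes a linear combination of its predecessors. The resulting map $f$ from *binary* inputs to outputs modulo $q$ is a *knapsack function*.

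**Theorem 2.** *For every $c_0\geq1$ there is a constant $c$ with the following property. Let $G$ have treewidth $w\ge c$. Fix a wiring with at most $w/\log^cw$ nodes and a modulus $2\le q\le w^{c_0}$. There is a randomized circuit of size $N^{O(1)}$ that receives the coefficients and $f(x)$, calls a sampler for $G$ once, and finds a preimage of $f(x)$ with probability at least $2/3$:*

1. *for every $x$, if the sampler is worst-case accurate;*
2. *for uniformly random $x$, if the sampler is average-case accurate.*

This reduction is unconditional. To obtain lower bounds we use the following assumptions, each required for every $\delta>0$ and all sufficiently large $n$.

**(S)** Deciding 3-SAT with $n$ clauses needs circuits of size $2^{n^{1-\delta}}$.

This is a circuit version of the Satisfiability Hypothesis of Stearns & Hunt (1990). We do not use the Exponential Time Hypothesis, whose recent refutations are discussed by MIT Hardness Group et al. (2026).

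**(K)** For some family of ring knapsacks, inversion with probability $2/3$ on a random key and input needs circuits of size $2^{n^{1-\delta}}$.

A ring knapsack maps $O(\log n)$ polynomials $x_i$ with binary coefficients to $\sum_ia_ix_i\in\mathbb Z_q[X]/(X^n+1)$. The $a_i$ form the key, $n$ is a power of two, and $q=n^{O(1)}$ is a prime congruent to $1$ modulo $2n$ (Lyubashevsky et al., 2008).

**Corollary 3.** *For a suitable constant $c$ and every $\delta>0$, the following hold on every graph $G$ of sufficiently large treewidth $w$. Under (S), worst-case accurate samplers have size at least $2^{w^{1-\delta}}$. Under (K), so do average-case accurate samplers.*

Theorem 1 gives samplers of size $N^{O(w)}$. Under the respective assumption, the logarithm of the optimal size therefore lies between $w^{1-o(1)}$ and $O(w\log N)$ on every graph. The proofs are in Appendix B.

## 5 Conclusion

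Bayesian constraint inference can be decomposed into sub-domains without sub-task demonstrations. Each boundary state carries its parameter, a rounded value, a recovery time and a constant number of partial sums. This gives a posterior sampler running in time $B^{O(w)}$. Under the stated hardness assumptions, no graph admits a substantially smaller exponent.

## 6 Limitations and Future Directions

The constant in the exponent of Theorem 1 is large, and we do not claim a practical speedup. We also make no claim about the mixing time of the single-flip chain used in BICRL.

The lower bounds are conditional and non-uniform. They use state-dependent stochastic dynamics, a polynomially long horizon and disjoint state-action pairs. They leave open whether deterministic grid worlds, or grid worlds with one common slip probability, are easier.

## A Theoretical Analysis of the Hierarchical Algorithm

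### A.1 Preliminaries

Norms are maximum norms, and inequalities between vectors hold coordinatewise.

**Lemma A.1.** *The map $F$ is monotone, satisfies $F(v+\mathbf 1)\le F(v)+\mathbf 1$, and has a least fixed point. Every fixed point $v$ satisfies*

$$\|v\|\le2\Lambda',\qquad\|\hat Q_v/\Lambda-\beta Q^*\|\le\frac1{16B^2}.$$

*Proof.* The coefficients of $v$ in (3) are nonnegative and sum to at most $\gamma$. This gives the first two properties.

Let $V=\Lambda\beta V^*$. Since $|\beta r|\le B^2$, we have $\|V\|\le\Lambda'$. Rounding the rewards changes (3) by at most $N$. Rounding the coefficients changes its value at $V$ by at most $N\|V\|/\Lambda'\le N$. Hence

$$\|\hat Q_v-\Lambda\beta Q^*\|\le2B+\gamma\|v-V\|,\qquad\|F(v)-V\|\le3B+\gamma\|v-V\|.\tag{7}$$

The integer box $\{v:\|v-V\|\le3B/(1-\gamma)\}$ is therefore mapped into itself and contains every fixed point. Iterating $F$ from the smallest element of the box gives an increasing sequence that stays below all fixed points. It ends at the least one.

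For any fixed point, (7) gives $\|\hat Q_v-\Lambda\beta Q^*\|\le3B/(1-\gamma)\le3B^2$ and $\|v\|\le\Lambda'+3B^2$. Both claims follow. $\square$

**Lemma A.2.** *Let $F:\mathbb Z^S\to\mathbb Z^S$ be monotone, with $F(v+\mathbf 1)\le F(v)+\mathbf 1$ and a least fixed point $v_*$. Then exactly one pair $(v,\tau)$ satisfies (4) at every state, and it has $v=v_*$.*

*Proof.* For a fixed point $v$, let $x^0=v-\mathbf 1$ and $x^{t+1}=F(x^t)$. We have $x^1\ge F(v)-\mathbf 1=x^0$. By monotonicity the sequence is nondecreasing and bounded by $v$. Each coordinate can rise only once, so $x^N$ is a fixed point.

*Existence.* Take $v=v_*$. Minimality gives $x^N=v_*$. Let $\tau(s)$ be the first time at which $x^t(s)=v_*(s)$. Then $x^t=v^t$ for all $t\ge0$, and (4) holds.

*Uniqueness.* Let $(v,\tau)$ satisfy (4). The first test says that $v$ is a fixed point. Since $v-\mathbf 1\le v^t\le v$, we have $F(v^t)(s)\in\{v(s)-1,v(s)\}$.

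By monotonicity, the second test forces the larger value for $t\ge\tau(s)-1$. The third test forces the smaller value for $0\le t\le\tau(s)-2$. Thus $F(v^t)=v^{t+1}$, and so $v^t=x^t$ for all $t\ge0$. In particular, $v$ determines $\tau$, and $F^N(v-\mathbf 1)=v$.

Suppose that $k=\max_s(v(s)-v_*(s))\ge1$. Then $v-\mathbf 1\le v_*+(k-1)\mathbf 1$, and therefore

$$v=F^N(v-\mathbf 1)\le F^N\big(v_*+(k-1)\mathbf 1\big)\le v_*+(k-1)\mathbf 1.$$

This contradicts the definition of $k$. Hence $v=v_*$. $\square$

### A.2 Proof of Theorem 1

**The hierarchy.** The algorithm of Korhonen (2021) finds a tree decomposition with bags of size at most $2w+2$ in time $2^{O(w)}N$. Attach each link as a leaf to a bag containing its ends. Root the tree, make it binary by duplicating bags, discard branches without links, and suppress nodes with one child.

Let $E$ be the set of links below a node. A state of $\partial E$ occurs in bags both inside and outside that subtree, so it lies in the bag of the node. Thus $|\partial E|\le2w+2$.

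**Correctness of the tables.** Let $E$ have children $E_1,E_2$. Then $E^\circ$ is the disjoint union of $E_1^\circ$, $E_2^\circ$ and $(\partial E_1\cup\partial E_2)\setminus\partial E$. An interior state of one child meets no link of the other. Also $\sigma_s^E=\sigma_s^{E_1}+\sigma_s^{E_2}$.

Once the labels and partial sums on the two boundaries are fixed, the sum (6) therefore factors exactly as in Step 3. By induction,

$$Z_{\rm root}=\sum_\ell\prod_s\psi_s(\ell_s,\sigma_s).$$

The selection probabilities in Steps 4 and 5 telescope, so $(g,\ell)$ is drawn in proportion to $p(g)\prod_s\psi_s$.

**Accuracy.** By Lemmas A.1 and A.2, each $(g,\theta)$ extends to exactly one labeling that passes all tests. Hence $\tilde\mu$ is proportional to the prior times $\hat{\mathcal L}=\prod_s\hat{\mathcal L}_s$. The logarithm of a softmax probability is $2$-Lipschitz in its arguments, so

$$|\log\hat{\mathcal L}-\log\mathcal L|\le\frac{2m}{16B^2}+\frac\epsilon8\le\frac\epsilon4.\tag{8}$$

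After normalization, $\tilde\mu$ and $\mu$ agree within a factor $e^{\pm\epsilon/2}$.

For item 1, set the weights of the excluded parameter values to zero, and divide the resulting total weight by the original one. For item 2, replace sums by maxima and apply (8).

**Running time.** A label has $B^{O(1)}$ possible values. Each of the $3|A|$ coordinates of a partial sum is a multiple of $1/\Lambda'$ of magnitude $B^{O(1)}$. Every table thus has $B^{O(w)}$ entries, and a merge examines $B^{O(w)}$ pairs. There are at most $N^2$ merges for each $g$.

The logarithms of the $\hat{\mathcal L}_s$ have magnitude $B^{O(1)}$, so these numbers need $B^{O(1)}$ bits. Over a common denominator, all table entries have length polynomial in $B$ and the input length. $\square$

### A.3 Extensions

**Corollary A.3.** *The sampling guarantee of Theorem 1 also holds in each of the following cases:*

1. *The penalty $r_p$ has an independent uniform prior on $[-R_{\max},0]$, or the reward in Bayesian IRL is uniform on $[-R_{\max},R_{\max}]^S$ or $[-R_{\max},R_{\max}]^{S\times A}$. Here $B\ge\beta R_{\max}$, the guarantee concerns densities, and uniform real variables can be drawn.*
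2. *The demonstrator uses the maximum causal entropy values, defined by $\beta V(s)=\log\sum_ae^{\beta Q(s,a)}$.*

*Proof.* For the first case, cut each interval into $16B^4$ equal cells. Run Algorithm 1 on the midpoints and draw uniformly from the selected cells. Within a cell, $\beta r$ varies by at most $1/(8B^3)$. Hence $\beta Q^*$ varies by at most $1/(8B^2)$, and $\log\mathcal L$ by at most $\epsilon/4$. Together with (8), this bounds the density ratio by $e^{\pm\epsilon}$.

For the second case, let $\vartheta=1+1/(\Lambda\Lambda')$. Redefine $F(v)(s)$ as the largest integer $i$ with

$$\vartheta^{\Lambda'i}\le\sum_a\vartheta^{\Lambda'\hat Q_v(s,a)}.$$

The exponents are integers of magnitude $B^{O(1)}$, so this can be evaluated exactly. It is the floor of a log-sum-exp whose temperature lies in $[\Lambda,\Lambda+1/\Lambda']$. Changing that temperature to $\Lambda$ changes the log-sum-exp by at most $\log|A|/\Lambda'\le1$.

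Log-sum-exp is monotone and commutes with adding constants. The scaled soft values are bounded by $\Lambda(B^2+\log|A|)B\le\Lambda'$. Thus (7), both lemmas and the proof of Theorem 1 apply unchanged. $\square$

**Corollary A.4.** *Use Algorithm 1 with $\epsilon=1/2$ as an independent Metropolis–Hastings proposal. The chain has stationary distribution $\mu$. From any starting point in the support, it is within total variation $2^{-t}$ of $\mu$ after $t$ steps.*

*Proof.* We use the minorization argument of Mengersen & Tweedie (1996). The probability of moving from $x$ to $y$ is at least

$$\mu(y)\min\Big\{\frac{\tilde\mu(y)}{\mu(y)},\frac{\tilde\mu(x)}{\mu(x)}\Big\}\ge e^{-1/2}\mu(y)\ge\frac{\mu(y)}2.$$

Each step therefore at least halves the distance to $\mu$. $\square$

## B Proof of the Lower Bound

The proof has three steps. We lay out the wiring on connected pieces of $G$. We then encode $f(x)$ by local integer sums of constraint bits that reveal almost nothing else. Finally, we build an MDP whose demonstrations reveal those sums.

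Throughout, $w$ is sufficiently large, and distances between distributions are in total variation.

### B.1 Preliminaries

We use four known results.

**(F1)** A graph of treewidth $t$ has a topological minor with maximum degree three, $O(t^4)$ vertices and treewidth $\Omega(t/\mathrm{polylog}\,t)$ (Chekuri & Chuzhoy, 2015, Theorem 1.1).

**(F2)** There is a constant $c_1$ such that the following holds when $h,r>2$ and $t/\log^{c_1}t\ge c_1hr^{c_1}$. A graph of treewidth $t$ contains $h$ disjoint paths, and it contains disjoint vertex sets $S_1,\dots,S_r$, each with one marked vertex from every path. Any two disjoint, equally large sets of marked vertices of $S_i$ can be matched by disjoint paths inside $S_i$. This is the strong path-of-sets system of Chekuri & Chuzhoy (2016), with its linkages concatenated.

**(F3)** For even $h$, there is a randomized strategy that adaptively chooses $O(\log^2h)$ bisections of $h$ points. Whichever perfect matchings across them are returned, their union has edge expansion at least $1/2$ with high probability (Khandekar et al., 2009).

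**(F4)** For some constant $c_2$, an $h$-vertex graph with maximum degree at most $D$ and edge expansion at least $\alpha\in(0,1)$ contains as a minor every graph with at most $(\alpha/D)^{c_2}h/(c_2\log h)$ vertices and edges (Chuzhoy & Nimavat, 2019).

A family of *rooms* is a family of disjoint connected sets of states. Two rooms are adjacent if an edge of $G$ joins them.

**Lemma B.1.** *There are absolute constants $c_3$ and $\nu$ with the following property. Let $k\ge1$, and let a wiring have at most $w/(k\log^{c_3}w)$ nodes. After subdividing its edges by copy gates, one can find $O(w^4)$ rooms in $G$, each with at least $k$ states and each designated as a store room or a check room, such that:*

1. *each node is assigned one store room and one check room;*
2. *its check room is adjacent to its own store room and to those of its predecessors;*
3. *each room is assigned to at most $\nu/2$ nodes.*

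*Proof.* By (F1), $G$ has a connected subgraph $G_1$ with maximum degree three and treewidth $w/\mathrm{polylog}\,w$. Root a spanning tree of $G_1$ at a leaf. Repeatedly remove a minimal rooted subtree with at least $k$ vertices, and merge any remainder with the last subtree removed. This partitions $G_1$ into connected parts with sizes between $k$ and $3k$.

Contract the parts to obtain $G_2$. Expanding the bags of a decomposition of $G_2$ shows that

$$3k(\mathrm{tw}(G_2)+1)\ge\mathrm{tw}(G_1)+1.$$

By (F1) again, $G_2$ has a connected minor $G_3$ with maximum degree three, $O(w^4)$ vertices and treewidth $w/(k\,\mathrm{polylog}\,w)$. The vertices of $G_3$ correspond to disjoint connected sets of at least $k$ states.

Next we embed an expander, as in Chekuri & Chuzhoy (2015). Apply (F2) to $G_3$ with $r=O(\log^2w)$ and an even $h=w/(k\,\mathrm{polylog}\,w)$. Play the game (F3) on the $h$ paths, answering round $i$ with disjoint paths inside $S_i$. After removing parallel edges, the resulting graph has degree at most $r$ and expansion at least $1/(2r)$. By (F4), it contains the undirected wiring as a minor when $c_3$ is large enough.

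Each node of the wiring thus receives a connected subgraph of $G_3$. Each edge receives a path between the subgraphs of its ends. A vertex of $G_3$ lies in at most two of these objects, because it lies on at most one of the $h$ paths and at most one matching path.

Choose a root in each subgraph. Route each edge of the wiring by a simple path between the two roots, inside the three corresponding objects. The wiring has degree at most four, so each vertex of $G_3$ lies on at most eight routes and is the root of at most two nodes.

Now take a maximum cut of $G_3$. Every vertex has at most one neighbor on its own side and at least one on the other side. Let the connected components of the two sides be the store rooms and check rooms, respectively. Each has at most two vertices of $G_3$.

Assign each node the two rooms joined by a cut edge at its root. The route of an edge from $j'$ to $j$, extended by at most one step at each end, gives an alternating walk

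$$U_0,K_1,U_1,\dots,K_t,U_t,K_{t+1}$$

from the store room of $j'$ to the check room of $j$. Insert $t$ copy gates, assigning $(U_i,K_i)$ to the $i$-th one. Degrees in $G_3$ and the number of routes through each vertex are bounded, so every room is assigned a bounded number of nodes. $\square$

### B.2 Encoding a Knapsack by Local Sums

Set $\lambda=\lceil(c_0+5)\log_2w\rceil$, and apply Lemma B.1 with $k=4\nu^2\lambda$. Copy gates do not change $f$.

**Lemma B.2.** *Given the rooms and coefficients, one can compute nonnegative integers $d_s$ and $\omega_{K,U}$, where $\omega_{K,U}=0$ unless the check room $K$ is adjacent to the store room $U$. Define*

$$X_U=\sum_{s\in U}d_sC[s]\quad\text{for every room }U,\qquad Y_K=X_K+\sum_U\omega_{K,U}X_U\quad\text{for every check room }K.$$

*There is a designated list of bits $x=x(C)$ such that:*

1. *all $d_s$, $X_U$, $Y_K$ and $\Sigma_K:=1+\sum_U\omega_{K,U}$ are bounded by an integer $J=w^{O(1)}$;*
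2. *the vector $Y=(Y_K)$ determines $f(x)$;*
3. *from $f(x)$ alone, one can efficiently sample within distance $1/100$ of the law of $Y$ given $x$, for uniform $C$.*

*Proof.* **Registers and equations.** Each node $j$ receives a register $z_j$ in its store room. For an input, this is one bit of $C$, and these bits form $x$. For a gate, it is a $\lambda$-bit integer made of fresh bits of $C$. Consider the residues

$$y_j=z_j-\sum_{j'\to j}\alpha_{j'j}z_{j'}\bmod q\quad\text{for gates},\qquad y'_j=z_j\bmod q\quad\text{for outputs},$$

where the $\alpha_{j'j}$ are the edge coefficients. Set $\delta_j=0$ at inputs and $\delta_j=y_j+\sum_{j'\to j}\alpha_{j'j}\delta_{j'}$ at gates. By induction, $z_j-\delta_j$ is the value of node $j$ on input $x$. Hence

$$y'=f(x)+\delta_{\rm outputs}(y)\pmod q.\tag{9}$$

For fixed $x$, the map from the gate registers modulo $q$ to $y$ is triangular and bijective. Each gate register modulo $q$ is within $q2^{-\lambda}$ of uniform. Thus, given $x$, the vector $y$ is within $O(w^4q2^{-\lambda})=O(1/w)$ of uniform.

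**Packing.** Assign each residue to the check room of its node. Number the residues in a check room $K$ by $e=0,\dots,\nu-1$, and the registers in a store room $U$ by $i=0,\dots,\nu-1$, padding with zeros. Residue $e$ is the reduction modulo $q$ of a form

$$L_e=\sum_{U,i}\alpha_{e,U,i}\,z_{U,i}$$

with at most three nonzero coefficients, all in $\{0,\dots,q-1\}$.

We use Kronecker substitution in base $\Omega=2^{4\lambda}$. For store rooms $U$, set

$$X_U=\sum_i\Omega^iz_{U,i},\qquad\omega_{K,U}=\sum_{e,i}\alpha_{e,U,i}\,\Omega^{2\nu e+\nu-1-i}.$$

Expanding the products gives

$$\sum_U\omega_{K,U}X_U=\sum_{t=0}^{2\nu^2-1}\Omega^tL'_t,\qquad L'_{2\nu e+\nu-1}=L_e.$$

Each $L'_t$ has at most three terms, so $0\le L'_t<3q2^\lambda$.

**Masking.** Let $q_t=q$ at the positions $t=2\nu e+\nu-1$, and let $q_t=1$ elsewhere. For each $t$, form a $2\lambda$-bit integer $p_t$ from fresh bits in $K$, and set $X_K=\sum_t\Omega^tq_tp_t$. Each room uses at most $k$ bits. Its unused states have $d_s=0$. We obtain

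$$Y_K=\sum_t\Omega^t(L'_t+q_tp_t),\qquad 0\le L'_t+q_tp_t<\Omega.$$

Item 1 follows because $\nu$ is constant. There are no carries, so $Y$ determines all residues. Equation (9) then gives item 2.

Condition on the registers. At the position of residue $e$, the digit $L_e+qp_t$ is within $3\cdot2^{-\lambda}$ of $(L_e\bmod q)+qp_t$. At any other position, the digit is within $3q2^{-\lambda}$ of $p_t$. The $p_t$ are independent, and these errors sum to $O(1/w)$.

For item 3, draw $y$ uniformly, compute $y'$ from (9), and generate these simplified digits with fresh $p_t$. The total error is $O(1/w)$. $\square$

### B.3 Realizing the Sums in an MDP

Set

$$\Delta=\frac1{24NJ^2},\quad M=\frac{8(N+5)}{\Delta^2},\quad\eta=\frac1{100NMJ},\quad\kappa=\frac{\eta^2}{2N},\quad\zeta=\frac\kappa{4NJ},\quad\gamma=1-\zeta.$$

Write $\mathrm{sig}(t)=1/(1+e^{-t})$ and

$$\bar\pi_K(Y_K)=\mathrm{sig}\Big(\frac{Y_K}{4NJ\gamma\Sigma_K}\Big).$$

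**Lemma B.3.** *One can compute a standard MDP on $G$ whose Boltzmann policy $\pi_C$ has the following property for every $C$. It is uniform outside the check rooms, and at each state $s$ of a check room $K$,*

$$|\pi_C(0|s)-\bar\pi_K(Y_K)|\le J\eta.$$

*Proof.* The agent will mix inside a room much faster than it leaves. All states of the room then have nearly the same value.

**Dynamics.** Choose a spanning tree in each room, and put $\xi(s,u)=1/\eta$ in both directions on its edges. For each $\omega_{K,U}\ne0$, choose an edge from some $s\in K$ to some $u\in U$, called a door. Put $\xi(s,u)=\omega_{K,U}$ in that direction only. All other values of $\xi$ are zero.

For $s$ in a room $U$ and $u\ne s$, define

$$\hat P(s,u)=\frac{\kappa\,\xi(s,u)}{d_s+\eta},\qquad\hat P(s,s)=1-\frac\kappa{d_s+\eta}\Big(\frac1{|U|}+\sum_u\xi(s,u)\Big).$$

Rows outside the rooms are zero. The diagonal entries are nonnegative because $(\kappa/\eta)(N/\eta+J)\le1$. Every row sums to at most $1-\kappa/(2NJ)=1-2\zeta$.

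Action $0$ has transition matrix $\hat P/\gamma$. Action $1$ is the same, except that in check rooms its row is multiplied by $1+\zeta$. This is valid because $(1+\zeta)(1-2\zeta)\le\gamma$. All numbers have $O(\log N)$ bits, and $1/(1-\gamma)=N^{O(1)}$.

**Values.** Let $W\ge0$ solve $W=C+\hat PW$. The policy that always takes action $0$ has

$$Q(s,a)=-\sum_uP(u|s,a)W(u).$$

Since $Q(s,1)\le Q(s,0)$, this policy is optimal. Put $\varphi=\kappa W$. In a check room,

$$Q^*(s,0)-Q^*(s,1)=\frac{\varphi(s)-\kappa C[s]}{4NJ\gamma}.\tag{10}$$

Elsewhere the two actions coincide.

In any room $U$, the equation for $W$ rearranges to

$$\frac1\eta\sum_{u\text{ a tree neighbor of }s}(\varphi(s)-\varphi(u))=I_s-O_s,\tag{11}$$

where

$$I_s=(d_s+\eta)C[s]+\sum_{\text{doors }(s,u)}\xi(s,u)\varphi(u),\qquad O_s=\Big(\frac1{|U|}+\sum_{\text{doors }(s,u)}\xi(s,u)\Big)\varphi(s).$$

Both quantities are nonnegative. Summing (11) over $U$ shows that they have the same total, which we call $I_U$. Setting $\Sigma_U=1$ for store rooms, it follows that $I_U/\Sigma_U$ is a weighted average of $\varphi$ over $U$.

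Summing (11) over one side of a tree edge shows that $\varphi$ changes by at most $\eta I_U$ across that edge. Therefore

$$|\varphi(s)-I_U/\Sigma_U|\le N\eta I_U\qquad(s\in U).$$

A store room has no outgoing doors, so $|I_U-X_U|\le N\eta$ and $|\varphi(s)-X_U|\le3NJ\eta$. For a check room this gives $|I_K-Y_K|\le4NJ^2\eta\le1$, and hence

$$|\varphi(s)-Y_K/\Sigma_K|\le6NJ^2\eta.$$

Substitute this into (10). Since $\kappa\le\eta$, $\gamma\ge1/2$ and $\mathrm{sig}$ is $1/4$-Lipschitz, the error in $\pi_C(0|s)$ is at most $7J\eta/8$. $\square$

### B.4 Proof of Theorem 2

Use the MDP of Lemma B.3 with $M$ demonstrations at every state. For sufficiently large $c$, this is a standard instance and the size condition of Lemma B.1 holds.

**The posterior identifies $Y$.** Fix any true $C$, and suppose that $Y(C')\ne Y(C)$. The arguments of $\mathrm{sig}$ in $\bar\pi_K$ lie in $[0,1]$, where its derivative exceeds $1/6$. Distinct integers $Y_K$ therefore give probabilities at least $\Delta$ apart. By Lemma B.3, $\pi_C$ and $\pi_{C'}$ differ by at least $\Delta-2J\eta\ge\Delta/2$ at some state.

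Distributions at distance at least $\Delta/2$ have Hellinger affinity at most $\sqrt{1-\Delta^2/4}$. For data generated from $C$, it follows that

$$\mathbb E\sqrt{\mathcal L(C')/\mathcal L(C)}\le e^{-M\Delta^2/8}=e^{-N-5}.$$

The prior is uniform, so

$$\mu(C')\le\min\{1,\mathcal L(C')/\mathcal L(C)\}\le\sqrt{\mathcal L(C')/\mathcal L(C)}.$$

The expected posterior mass of $\{C':Y(C')\ne Y(C)\}$ is thus at most $2^Ne^{-N-5}<1/100$. By Lemma B.2, a posterior sample $C'$ satisfies $f(x(C'))=f(x(C))$ with probability at least $99/100$.

**The data can be simulated from $f(x)$.** Generate $Y$ by item 3 of Lemma B.2. At each state of a check room $K$, draw $M$ actions, choosing action $0$ with probability $\bar\pi_K(Y_K)$. At all other states draw $M$ uniform actions.

Compare this with true demonstrations from a uniform $C$ conditioned on $x(C)=x$. Simulating $Y$ costs distance $1/100$. Replacing $\pi_C$ by $\bar\pi$ costs at most $NMJ\eta=1/100$. Using finitely many fair bits costs a further $1/100$.

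**The reduction.** Call the sampler on these data and return $x(C')$. The rooms depend only on $G$ and the wiring, so they can be built into a circuit of size $N^{O(1)}$. The MDP does not depend on $x$.

For fixed $x$, a worst-case accurate sampler loses at most $1/4$ in success probability relative to an exact sampler. For uniform $x$, the true demonstrations are well-specified, so an average-case accurate sampler also loses at most $1/4$. In both cases the success probability is at least

$$1-\frac14-\frac4{100}>\frac23.\qquad\square$$

### B.5 Proof of Corollary 3

There is one wiring of size $O(n\log n)$ that serves all 3-SAT formulas with $n$ clauses. List the $3n$ variable occurrences so that equal variables are consecutive. In a chain of gates, let each gate take either a fresh input bit or the value of the preceding gate, according to its coefficients. This produces consistent values for all occurrences.

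A permutation network (Beneš, 1965) then sends the occurrences to their clauses. Each switch consists of two gates with coefficients in $\{0,1\}$, computable in polynomial time.

For each clause, require its three literals and two fresh input bits to sum to $3$ modulo $7$. A negated literal is $1-z$, and its constant is moved to the target. The sum lies between $0$ and $5$, so the requirement can be met exactly when the clause is satisfied. Preimages of the target therefore exist exactly when the formula is satisfiable.

Suppose that $G$ has a worst-case accurate sampler of size $T\ge N$. Apply Theorem 2 with $n=w/\mathrm{polylog}\,w$ and verify the proposed preimage. There are $2^{O(n\log n)}$ formulas. After $O(n\log n)$ repetitions, a union bound lets us fix the random bits so that the circuit is correct on all of them.

This decides 3-SAT with a circuit of size $T^{O(1)}$. Assumption (S), applied with $\delta/2$, gives $T\ge2^{w^{1-\delta}}$ for large $w$.

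For ring knapsacks, the fast Fourier transform over $\mathbb Z_q$ gives a wiring of size $O(n\log^2n)$ in which the key affects only the coefficients. Choose a power of two $n=w/\mathrm{polylog}\,w$. By the second part of Theorem 2, an average-case accurate sampler of size $T$ gives an inverter of size $T^{O(1)}$. Assumption (K) gives the same lower bound. $\square$
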